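# A note on optimal boundary kernels and the exact minimax risk for distribution function estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tenreiro (2015, arXiv:1501.04206) obtained the bias and variance, near the endpoints of the support, of a class of boundary kernel distribution function estimators. We determine how well any estimator can do there. For positive densities of any Hölder smoothness, we identify the exact asymptotic minimax mean squared error, uniformly over the support. A single estimator, which is always a continuous distribution function, attains it at all points at once, whereas no linear estimator attains it in the boundary region. For Lipschitz densities we give in closed form the best boundary kernel and the exact trade-off between bias and variance over all estimators.

**Keywords:** Distribution function estimation; boundary kernels; minimax risk.

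**AMS subject classifications:** 62G05, 62G20, 62C20

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ and density $f$, supported on a known compact interval which we take to be $[0,1]$. Let $\bar K$ be the distribution function of a symmetric density $K$ on $[-1,1]$, and let $0<h\le1/2$. The boundary modified kernel estimator of Tenreiro (2013) is $0$ for $x\le0$, is $1$ for $x\ge1$, and is otherwise given by

$$
\tilde F_{nh}(x)=\begin{cases}
n^{-1}\sum_i w_\alpha(X_i/h), & x=\alpha h,\ 0<\alpha<1,\\
n^{-1}\sum_i \bar K((x-X_i)/h), & h\le x\le 1-h,\\
1-n^{-1}\sum_i w_\alpha((1-X_i)/h), & x=1-\alpha h,\ 0<\alpha<1.
\end{cases}\tag{1}
$$

Here $w_\alpha(s)=\int_{-\infty}^{\alpha-s}K^L(u;\alpha)\,du$, $s\ge0$, is the weight generated by a left boundary kernel $K^L(\cdot;\alpha)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,\infty[$.

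Tenreiro (2015; see also 2018) considers kernels supported in $[-1,\alpha]$, with bounded $L^1$ norms, that satisfy a moment condition. His Theorem 1 states that if $F$ is twice continuously differentiable on $[0,1]$ then, uniformly in $x=\alpha h\in\,]0,h[$,

$$
\begin{aligned}
\mathrm E\tilde F_{nh}(x)-F(x)&=\tfrac12h^2F''(x)\,\mu_L+o(h^2),\\
n\,\mathrm{Var}\,\tilde F_{nh}(x)&=F(x)(1-F(x))-hF'(x)\,\nu_L+O(h^2).
\end{aligned}\tag{2}
$$

After integration by parts, his moment condition and his two coefficients become

$$
\int_0^\infty w_\alpha=\alpha,\qquad \mu_L=2\int_0^\infty s\,w_\alpha(s)\,ds-\alpha^2,\qquad \nu_L=\alpha-\|w_\alpha\|^2. \tag{3}
$$

He compares three kernels, all normalised to satisfy the first identity in (3): the restriction $K_1^L$ of $K$ to $[-\alpha,\alpha]$, the rescaling $K_2^L$ of $K$ to $[-\alpha,\alpha]$, and the restriction $K_3^L$ of $K$ to $[-1,\alpha]$.

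Other estimators adapted to the support have been analysed by Leblanc (2012), Zhang, Li and Zhang (2020), Mombeni, Mansouri and Akhoond (2021), and Lyu, Ouimet and Feng (2026). These results, like (2), concern particular estimators, and we know of no matching lower bound in the boundary region. Such a bound is of interest because the two leading variance terms in (2) have the same order. Smoothing therefore has a first order effect near an endpoint, while its effect on the integrated risk is of second order (Golubev and Levit, 1996).

The closest optimality results concern a density at a point and linear functionals in Gaussian noise. Best linear estimators were found by Sacks and Ylvisaker (1981), Ibragimov and Khasminskii (1984) and, at an endpoint, Cheng, Fan and Marron (1997). Sacks and Strawderman (1982) showed that such estimators can be improved by nonlinear ones. Donoho and Liu (1991) used one-dimensional subproblems to locate minimax risks within 25%. Low (1992) obtained white noise limits of rescaled density experiments, and Low (1995) derived bias–variance trade-offs from the Cramér–Rao inequality. We use these ideas below.

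The main result of this note is Theorem 4. It shows that the minimax risk for $F(x)$ over all estimators is asymptotically

$$
\frac{F(x)(1-F(x))}{n}\;\rho\Big(\frac{x}{h_0}\Big)\,\rho\Big(\frac{1-x}{h_1}\Big),
$$

with a relative error that tends to zero uniformly in $0<x<1$. The widths $h_0,h_1$ are explicit, and the function $\rho$ depends only on the order of smoothness.

In Section 2 we sharpen (2), find the best boundary kernel, and determine which pairs $(\mu_L,\nu_L)$ any estimator can achieve. Section 3 contains the minimax results. In Section 4 the best kernel is compared with $K_1^L$, $K_2^L$ and $K_3^L$. The proofs are collected in Section 5.

## 2 Boundary behaviour

The remainders in (2) do not decrease with $\alpha$, so they may exceed the leading terms close to the endpoint. We begin with a version whose errors are relative. Only the left endpoint is discussed, the right one being symmetric.

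**Theorem 1.** *Let $f$ be Lipschitz on $[0,1]$, $x=\alpha h$ and $0<\alpha\le A\le1/h$. Let $w\in L^2$ vanish outside $[0,A]$ and satisfy $\int w=\alpha$. Put $T=n^{-1}\sum_iw(X_i/h)$ and $G(s)=\min(s,\alpha)-\int_0^sw$, and define $\mu_L$ by (3). Then:*

*a)*
$$\mathrm ET-F(x)=h^2\int_0^AG(s)f'(hs)\,ds,$$
*where $\int G=\mu_L/2$, and $G\ge0$ whenever $0\le w\le1$;*

*b)*
$$\big|\,n\,\mathrm{Var}\,T-hf(0)\|w\|^2\big|\le Ah^2\big(\|f'\|_\infty+\|f\|_\infty^2\big)\|w\|^2.$$

**Remark 1.** If $f'$ is continuous, the choice $A=2$ gives (2) under the weaker assumption $\sup_\alpha\|w_\alpha\|<\infty$.

For $0<\alpha\le1$, let $c=c(\alpha)\in\,]2^{1/3},2]$ be the root of

$$c^2(2c-3\alpha)=4,\tag{4}$$

and consider the boundary kernel and its weight

$$K_*^L(u;\alpha)=\frac{2\alpha}{c^2}\,I(\alpha-c\le u\le\alpha),\qquad w^*_\alpha(s)=\frac{2\alpha}{c^2}(c-s)_+ .$$

For $\alpha<1$ we have $c>1+\alpha$, so this kernel extends slightly beyond $[-1,\alpha]$. Denote by $F^*_{nh}$ the estimator (1) with $K^L=K^L_*$ and $K$ uniform. Put

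$$e(\alpha)=\frac{4\alpha}{3c}\Big(1+\frac1{c^3}\Big)\quad(0<\alpha\le1),\qquad e(\alpha)=1-\frac1{4\alpha}\quad(\alpha\ge1).$$

**Theorem 2.** *a) For every sample in $[0,1]$ and every $h\le1/2$, $F^*_{nh}$ is a continuous distribution function.*

*b) Let $F$ be twice continuously differentiable on $[0,1]$, with $f(0)>0$ and $f'(0)\ne0$. Put $h_*=\{3f(0)/(nf'(0)^2)\}^{1/3}$ and fix $B>0$. Then, uniformly in $0<x\le Bh_*$,*
$$\mathrm E\{F^*_{nh_*}(x)-F(x)\}^2=\frac{F(x)}n\,e(x/h_*)\,(1+o(1)).$$
*The right-hand side is also a lower bound, uniformly in the same range, for the mean squared error of every estimator $n^{-1}\sum_iW_n(x,X_i)$ such that $0\le W_n\le1$, $\int_0^1W_n(x,t)\,dt=x$, and $W_n(x,t)=0$ for $t>\delta_n$, where $\delta_n\to0$.*

**Remark 2.** The lower bound covers $K_1^L$, $K_2^L$ and $K_3^L$, with any $K$ and any bandwidth tending to zero. It holds at each fixed $F$.

To deal with arbitrary estimators we need classes of densities. For $\beta>0$ write $\beta=k+\gamma$, with $k$ an integer and $0<\gamma\le1$, and set
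$$[g]_\beta=\sup_{s\ne t}\frac{|g^{(k)}(s)-g^{(k)}(t)|}{|s-t|^\gamma}.$$
For $M>0$ and $0<p<1$, let $\mathcal F$ be the set of densities on $[0,1]$ with $[f]_\beta\le M$ and $\min f\ge p$. We call $f_0\in\mathcal F$ *inner* if both inequalities are strict, and we put $\mathcal F_\delta(f_0)=\{f\in\mathcal F:\|f-f_0\|_\infty\le\delta\}$. Finally, let

$$
v(\alpha,\mu)=\begin{cases}\alpha-\sqrt{\mu/3}, & 0\le\mu\le\alpha^2/3,\\[2pt] 8\alpha^3/\{9(\mu+\alpha^2)\}, & \mu\ge\alpha^2/3.\end{cases}
$$

**Theorem 3.** *Let $\beta=1$, let $f_0$ be inner, and fix $\delta,\alpha>0$, $\mu\ge0$ and $\nu\le\alpha$. Let $h\to0$ and $x=\alpha h$. If arbitrary statistics $T_n$ satisfy, uniformly in $f\in\mathcal F_\delta(f_0)$,*
$$|\mathrm E_fT_n-F(x)|\le\tfrac12h^2M(\mu+o(1)),\qquad n\,\mathrm{Var}_fT_n\le hf(0)(\alpha-\nu+o(1)),$$
*then $\nu\le\alpha-v(\alpha,\mu)$. For every $(\alpha,\mu)$, equality is attained by an estimator as in Theorem 1 with $0\le w\le1$.*

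## 3 Global behaviour

We now allow any $\beta>0$ and treat all points of the support together. Let $\Lambda_A$ be the set of functions on $[0,\infty[$ that satisfy $[g]_\beta\le1$ and vanish on $[A,\infty[$, and let $\Lambda=\bigcup_A\Lambda_A$. With $W$ a standard Brownian motion, consider the model and functional

$$dY(s)=g(s)\,ds+dW(s),\quad s\ge0,\qquad\quad\theta_\alpha(g)=\int_0^1g(\alpha y)\,dy.\tag{5}$$

For $\alpha\ge0$ define

$$r(\alpha)=\sup_\pi\mathrm E\,\mathrm{Var}\big(\theta_\alpha(g)\mid Y\big),\qquad\rho(\alpha)=\alpha\,r(\alpha),$$

where $\pi$ runs over the finitely supported prior distributions of $g$ on $\Lambda$. Lemma 3 shows that $r$ is continuous and positive on $[0,\infty[$, that $\rho\le1$, and that $\rho(\alpha)\to1$ as $\alpha\to\infty$. For $f\in\mathcal F$ put

$$h_j=h_j(f)=\Big(\frac{f(j)}{nM^2}\Big)^{1/(2\beta+1)},\quad j=0,1,$$

$$R_n(x;f)=\frac{F(x)(1-F(x))}n\,\rho\Big(\frac x{h_0}\Big)\rho\Big(\frac{1-x}{h_1}\Big).$$

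**Theorem 4.** *For all $\beta>0$, $M>0$ and $0<p<1$, we have:*

*a) For every inner $f_0$ and every $\delta>0$,*
$$\liminf_{n\to\infty}\ \inf_{0<x<1}\ \inf_{T}\ \sup_{f\in\mathcal F_\delta(f_0)}\frac{\mathrm E_f\{T-F(x)\}^2}{R_n(x;f)}\ge1,$$
*where $T$ runs over all estimators based on $X_1,\dots,X_n$.*

*b) There are estimators $\hat F_n$, depending only on the sample and on $(\beta,M,p)$, that are always continuous distribution functions on $[0,1]$ and satisfy*
$$\limsup_{n\to\infty}\ \sup_{0<x<1}\ \sup_{f\in\mathcal F}\frac{\mathrm E_f\{\hat F_n(x)-F(x)\}^2}{R_n(x;f)}\le1.$$

**Remark 3.** For $x=O(h_0)$ the minimax risk is thus of order $x^2n^{-2\beta/(2\beta+1)}$. The empirical distribution function has asymptotic efficiency $\rho(x/h_0)$ there, which vanishes as $x/h_0\to0$. The theorem includes $\beta\le1/2$, where the white noise equivalence of Nussbaum (1996) is not available.

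The part of this gain that is open to linear estimators is governed by

$$\rho_{\rm lin}(\alpha)=\sup_{g\in\Lambda}\frac{\alpha\,\theta_\alpha(g)^2}{1+\|g\|^2}.$$

**Theorem 5.** *For all $\beta>0$ and $\alpha>0$, we have:*

*a) $\ \frac45\,\rho_{\rm lin}(\alpha)\le\rho(\alpha)<\rho_{\rm lin}(\alpha)<1$.*

*b) Let $f_0$ be inner, $\delta>0$ and $x_n=\alpha h_0(f_0)$. For any nonrandom functions $W_n$, the estimators $T_n=n^{-1}\sum_iW_n(X_i)$ satisfy*
$$\liminf_{n\to\infty}\sup_{f\in\mathcal F_\delta(f_0)}\frac{\mathrm E_f\{T_n-F(x_n)\}^2}{R_n(x_n;f)}\ge\frac{\rho_{\rm lin}(\alpha)}{\rho(\alpha)}>1.$$

*c) If $\beta=1$, then $\rho_{\rm lin}(3^{1/3}\alpha)=e(\alpha)$.*

**Remark 4.** Let $\beta=1$ and $h=3^{1/3}h_0(f_0)$. By Theorem 1 and (9) below, $F^*_{nh}$ attains the bound in b) up to a factor $1+O(\delta)$. In the left boundary region it is therefore locally asymptotically minimax among linear estimators, and within a factor $5/4$ of minimax among all estimators.

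**Remark 5.** The function $\rho$ is the value of a Gaussian problem that involves only $\beta$, but we have no closed form for it. The estimator $\hat F_n$ is a theoretical construction, and no adaptation to unknown $\beta$ or $M$ is claimed.

## 4 Asymptotic comparisons

Take $F$ as in Theorem 2.b), the uniform kernel $K$ and the bandwidth $h_*$. By (8) below, the mean squared error at $x=\alpha h_*$, $\alpha\le 1$, divided by that of the empirical distribution function, has the following limits.

| Kernel | Limit | $\alpha=0.01$ | $0.1$ | $0.25$ | $0.5$ | $1$ |
|---|---|---|---|---|---|---|
| $K_1^L=K_2^L$ | $\frac23+\frac{\alpha^3}{12}$ | 0.667 | 0.667 | 0.668 | 0.677 | 0.750 |
| $K_3^L$ | $\frac{4\alpha}{3(1+\alpha)}+\frac{\alpha(2-\alpha)^2}{12}$ | 0.017 | 0.151 | 0.330 | 0.538 | 0.750 |
| $K_*^L$ | $e(\alpha)$ | 0.016 | 0.147 | 0.326 | 0.537 | 0.750 |

For any $K$, the weights of $K_1^L$ and $K_2^L$ vanish outside $[0,2\alpha]$. Hence $\|w_\alpha\|^2\ge\alpha/2$, and their limiting ratio is at least $1/2$. Since $e(\alpha)\sim2^{2/3}\alpha$ as $\alpha\to0$, these two kernels lose an unbounded factor near the endpoint.

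For $K_3^L$ with uniform $K$, the loss relative to $K_*^L$ tends to $(5/3)2^{-2/3}\approx1.05$. This explains the good performance of $K_3^L$ observed by Tenreiro (2015), and Theorems 4 and 5 show that no method can improve greatly on it over a Lipschitz class.

## 5 Proofs

The letter $C$ denotes constants that may change from line to line.

**Proof of Theorem 1:** We have $G(0)=G(A)=0$ and $G'=I_{[0,\alpha]}-w$. So for every Lipschitz $g$,

$$\langle w,g\rangle-\int_0^\alpha g=\int_0^AG\,g'.\tag{6}$$

The choices $g(s)=hf(hs)$ and $g(s)=s$ give the two identities in a). The sign of $G$ follows from $G(s)=\int_0^s(1-w)$ for $s\le\alpha$ and $G(s)=\int_s^\infty w$ for $s\ge\alpha$. For b), write
$$n\,\mathrm{Var}\,T=h\int w(s)^2f(hs)\,ds-h^2\Big(\int w(s)f(hs)\,ds\Big)^2.$$
Use $|f(hs)-f(0)|\le Ah\|f'\|_\infty$ in the first term and the Cauchy–Schwarz inequality in the second. ∎

**Proof of Theorem 2.a):** By (4), $\alpha=2c/3-4/(3c^2)$, which is a continuous increasing bijection from $[2^{1/3},2]$ onto $[0,1]$. The ratio $\alpha/c=2/3-4/(3c^3)$ is also increasing. Thus $w^*_\alpha(s)=(2\alpha/c)(1-s/c)_+$ is continuous and nondecreasing in $\alpha$, and goes from $0$ to $(1-s/2)_+=\bar K(1-s)$. The right boundary is symmetric. Hence the contribution of each observation to (1) is a continuous distribution function. ∎

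**Proof of Theorem 2.b):** For $\alpha,\mu>0$ define

$$
w_{\alpha,\mu}(s)=\begin{cases}\min\{1,(\alpha+d-s)_+/(2d)\},\quad d=\sqrt{3\mu}, & \mu\le\alpha^2/3,\\[2pt] 2\alpha c^{-2}(c-s)_+,\quad c=3(\mu+\alpha^2)/(2\alpha), & \mu\ge\alpha^2/3.\end{cases}
$$

This weight takes values in $[0,1]$. Direct integration shows that it has integral $\alpha$, coefficient $\mu_L=\mu$ and squared norm $v(\alpha,\mu)$. Let $-a$ be the slope of its decreasing part, so that $a=1/(2d)$ or $a=2\alpha/c^2$. Put $g_{\alpha,\mu}=w_{\alpha,\mu}/a$.

Let $w$ be any compactly supported weight with $0\le w\le1$, $\int w=\alpha$ and $\mu_L=\mu$. By (6),

$$\Big|\int_0^\alpha g\Big|\le\|w\|\,\|g\|+\mu/2\qquad\text{whenever }[g]_1\le1.\tag{7}$$

Equality holds for $w=w_{\alpha,\mu}$ and $g=g_{\alpha,\mu}$, because then $g'=-1$ wherever $G>0$. Applying (7) to $g_{\alpha,\mu}$ therefore gives $\|w\|^2\ge v(\alpha,\mu)$. This also holds for $\mu=0$, which forces $G=0$ and $w=I_{[0,\alpha]}$.

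Now apply Theorem 1 to $w(s)=W_n(x,h_*s)$, with $A=\max(B,\delta_n/h_*)$. We have $G\ge0$, $Ah_*\to0$ and $h_*^4f'(0)^2=3h_*f(0)/n$. Hence the mean squared error at $x=\alpha h_*$ is

$$\frac{F(x)}{n\alpha}\Big(\|w\|^2+\frac34\mu_L^2\Big)(1+o(1)),\tag{8}$$

uniformly in $0<\alpha\le B$ and in $w$.

The derivative $\partial v/\partial\mu=-a$ is continuous and increasing in $\mu$. So $v(\alpha,\mu)+3\mu^2/4$ is minimal where $a=3\mu/2$. For $\alpha\le1$ this equation is (4), and for $\alpha\ge1$ it is $d=1$. In both cases the minimising weight is that of $F^*_{nh}$, and substitution gives

$$\min_{\mu\ge0}\Big\{v(\alpha,\mu)+\frac34\mu^2\Big\}=\alpha\,e(\alpha).\tag{9}$$

Together with (8), this proves both assertions. ∎

The remaining proofs require joining two functions at almost no cost in smoothness. We do this with a logarithmic cut-off, a standard device in analysis. Write $|g|_0=\max_{j\le k}|g^{(j)}(0)|$. If $P$ is the Taylor polynomial of degree $k$ of $g$ at $0$, then

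$$|g^{(j)}(s)-P^{(j)}(s)|\le[g]_\beta\,s^{\beta-j},\qquad0\le j\le k.\tag{10}$$

The Taylor polynomials of the members of $\mathcal F$ are therefore bounded in $L^1[0,1]$, and so have bounded coefficients. It follows that $\mathcal F$ is uniformly bounded and uniformly Hölder of order $\min(\beta,1)$. The same expansion at $A$ and the Arzelà–Ascoli theorem show that the convex symmetric set $\Lambda_A$ is compact in the supremum norm, and that $|g|_0$ is bounded on it.

**Lemma 1.** *Given $\varepsilon,B,D>0$, there are $A>B$ and a smooth $\chi:[0,\infty[\,\to[0,1]$, equal to $1$ on $[0,B]$ and to $0$ on $[A,\infty[$, with the following property. On any interval $[0,S]$, if $[g_i]_\beta\le1$ and $|g_i|_0\le D$ for $i=1,2$, then*
$$[\chi g_1+(1-\chi)g_2]_\beta\le1+\varepsilon.$$

**Proof:** Fix a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty[$. For $0<\eta<1$ put $\chi(s)=\chi_0(\eta\log(1+s))$, and let $\Delta=g_1-g_2$. With $C$ independent of $\eta$ and $S$, differentiation and (10) give
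$$|\chi^{(j)}(s)|\le C\eta(1+s)^{-j}\quad(1\le j\le k+1),\qquad|\Delta^{(j)}(s)|\le C(1+s)^{\beta-j}\quad(0\le j\le k).$$
The $k$th derivative of $\chi g_1+(1-\chi)g_2$ is $\chi g_1^{(k)}+(1-\chi)g_2^{(k)}+u$, where $u=\sum_{j=1}^k\binom kj\chi^{(j)}\Delta^{(k-j)}$ satisfies $|u'(s)|\le C\eta(1+s)^{\gamma-1}$. For $s<t$, the increment of this derivative is
$$
\begin{aligned}
&\chi(t)\{g_1^{(k)}(t)-g_1^{(k)}(s)\}+(1-\chi(t))\{g_2^{(k)}(t)-g_2^{(k)}(s)\}\\
&\qquad+\{\chi(t)-\chi(s)\}\Delta^{(k)}(s)+u(t)-u(s).
\end{aligned}
$$
In absolute value, the first line is at most $(t-s)^\gamma$. The second is at most $C\eta\int_s^t(1+y)^{\gamma-1}dy\le C\eta(t-s)^\gamma/\gamma$. It suffices to take $\eta$ small. ∎

**Lemma 2.** *Let $f_0$ be inner, $[f_0]_\beta/M<\lambda<1$, $A>0$ and $h\to0$. For large $n$ there are densities $f_{n,0}$ such that all the functions*
$$f_{n,g}=f_{n,0}+q_{n,g},\qquad q_{n,g}(t)=\lambda Mh^\beta\Big\{g(t/h)-h\int g\Big\},\qquad g\in\Lambda_A,$$
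*belong to $\mathcal F$, and $\sup_g\|f_{n,g}-f_0\|_\infty=O(h^\beta)$.*

**Proof:** Let $P$ be the Taylor polynomial of $f_0$ at $0$, and put $g_2(s)=(f_0-P)(hs)/(\lambda Mh^\beta)$. Then $[g_2]_\beta\le1$ and $|g_2|_0=0$. Take $\chi$ from Lemma 1, equal to $1$ on $[0,A]$, with $1+\varepsilon=1/\lambda$ and $D=\sup_{\Lambda_A}|g|_0$. Set
$$f_{n,0}(t)=f_0(t)-\chi(t/h)(f_0-P)(t)+c_n,$$
where the constant $c_n=O(h^{\beta+1})$ makes the integral equal to one. Then $f_{n,g}(t)$ differs from $\lambda Mh^\beta\{\chi g+(1-\chi)g_2\}(t/h)$ by a polynomial of degree at most $k$, so $[f_{n,g}]_\beta\le M$. The distance to $f_0$ is $O(h^\beta)$ by (10). For large $n$ we thus have $f_{n,g}\ge p$ and $\int f_{n,g}=1$. ∎

**Proof of Theorem 3:** Since $v$ is continuous, we may assume $\mu>0$ in the first assertion. Take $g=g_{\alpha,\mu}$ and consider the densities $f_{n,ug}$, $|u|\le1$. Uniformly in $u$, the Fisher information of one observation is
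$$\int q_{n,g}^2/f_{n,ug}=\lambda^2M^2h^3\|g\|^2f_0(0)^{-1}(1+o(1)).$$
The expectation $\mathrm E_uT_n$ is a polynomial in $u$, and the Cramér–Rao inequality gives
$$\Big|\frac d{du}\mathrm E_uT_n\Big|\le\lambda Mh^2\big\{\|g\|\sqrt{\alpha-\nu}+o(1)\big\}.$$
Between $u=-1$ and $u=1$ the target $F(x)$ increases by $2\lambda Mh^2\{\int_0^\alpha g+o(1)\}$. Use the bias bound at both ends, and let $n\to\infty$ and then $\lambda\to1$. We obtain
$$\int_0^\alpha g\le\|g\|\sqrt{\alpha-\nu}+\mu/2.$$
By the equality case of (7), the left-hand side equals $\|g\|\sqrt{v(\alpha,\mu)}+\mu/2$, which proves the bound. By Theorem 1 it is attained by $w_{\alpha,\mu}$, or by $I_{[0,\alpha]}$ if $\mu=0$. ∎

Let $\rho_N(\tau)$ be the minimax quadratic risk for estimating $\zeta\in[-\tau,\tau]$ from one $N(\zeta,1)$ observation. We use the following known facts (Casella and Strawderman, 1981; Donoho, Liu and MacGibbon, 1990). There is a finitely supported least favourable prior. The function $\rho_N$ is continuous and tends to $1$ at infinity. Finally,

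$$\frac45\,\frac{\tau^2}{1+\tau^2}\le\rho_N(\tau)<\frac{\tau^2}{1+\tau^2},\qquad\tau>0.\tag{11}$$

**Lemma 3.** *The function $r$ is finite, positive and continuous on $[0,\infty[$. Moreover, $\rho\le1$ and $\rho(\alpha)\to1$ as $\alpha\to\infty$.*

**Proof:** Let $L_0,\dots,L_k$ be the orthonormal Legendre polynomials of $[0,1]$, and put $\Pi=\sum_jL_j\int_0^1L_j\,dY$. By (10), the coefficients of $\Pi$ differ from those of the Taylor polynomial of $g$ by variables whose second moments are bounded uniformly in $g\in\Lambda$. Hence the Hölder norm of order $\min(\beta,1)$ of $g-\Pi$ on $[0,B]$ has a uniformly bounded second moment. The estimator $\theta_\alpha(\Pi)$ shows that $r(\alpha)<\infty$. Adding $\theta_\alpha(\Pi)-\theta_{\alpha'}(\Pi)$ to a Bayes estimator of $\theta_{\alpha'}(g)$ and using Minkowski's inequality gives
$$\big|\sqrt{r(\alpha)}-\sqrt{r(\alpha')}\big|\le C|\alpha-\alpha'|^{\min(\beta,1)},\qquad\alpha,\alpha'\in[0,B].$$

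For nonzero $g\in\Lambda$, the submodel $\{ug:|u|\le1\}$ is a bounded normal mean problem with $\tau=\|g\|$. Therefore

$$r(\alpha)\ge\theta_\alpha(g)^2\,\rho_N(\|g\|)/\|g\|^2,\tag{12}$$

and $r>0$. The estimator $Y(\alpha)/\alpha$ gives $\rho\le1$. Taking $g(s)=\alpha^\beta\psi(s/\alpha)$ in (12), with $\psi\in\Lambda$, gives $\liminf_{\alpha\to\infty}\rho(\alpha)\ge(\int_0^1\psi)^2/\|\psi\|^2$. This ratio can be made arbitrarily close to $1$, since the multiples of members of $\Lambda$ are dense in $L^2$. ∎

By Lemma 3, $\log\rho(\alpha)$ is a uniformly continuous function of $\log\alpha$. Hence $R_n(x;f)/R_n(x;f_0)\to1$, uniformly in $x$ and $n$, as $\|f-f_0\|_\infty\to0$. Also, for fixed $B$,

$$R_n(x;f)=x^2M^2h_0^{2\beta}\,r(x/h_0)(1+o(1)),\tag{13}$$

uniformly in $f\in\mathcal F$ and $0<x\le Bh_0$.

**Proof of Theorem 4.a):** Put $h=h_0(f_0)$. By symmetry and passage to subsequences, it suffices to consider points $x_n\le1/2$ such that $x_n\to x_\infty$ and $x_n/h\to\alpha\in[0,\infty]$.

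*The case $\alpha<\infty$.* Let $\pi$ be a finitely supported prior on $\Lambda$, and use the densities of Lemma 2. Their distribution functions satisfy
$$F_{n,g}(x_n)=F_{n,0}(x_n)+\lambda x_nMh^\beta\theta_{n,g},\qquad\theta_{n,g}\to\theta_\alpha(g).$$
Under $f_{n,0}$, the variables $(q_{n,g}/f_{n,0})(X_i)$ are centred and uniformly $o(1)$. Moreover, $n\int q_{n,g}q_{n,\tilde g}/f_{n,0}\to\lambda^2\langle g,\tilde g\rangle$. Expanding the logarithm and applying the central limit theorem, we see that the likelihood ratios $Z_{n,g}=\prod_i(f_{n,g}/f_{n,0})(X_i)$ converge jointly in law to $\exp\{\lambda\int g\,dW-\lambda^2\|g\|^2/2\}$.

The $\pi$-average risk of any estimator is at least
$$\lambda^2x_n^2M^2h^{2\beta}\;\mathrm E_{f_{n,0}}\min_{t\in\mathbb R}\sum_g\pi(g)Z_{n,g}(t-\theta_{n,g})^2.$$
The minimum is a nonnegative continuous function of $(Z_{n,g},\theta_{n,g})_g$. So the lower limit of the expectation is at least the Bayes risk for $\theta_\alpha(g)$ in model (5) with drift $\lambda g$. That model is obtained from (5) by multiplying $Y$ by $\lambda$ and adding independent noise, so its Bayes risk is at least the one in (5). Now use (13), take the supremum over $\pi$, and let $\lambda\to1$.

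*The case $\alpha=\infty$.* Fix $\varepsilon>0$. There are functions $q_n$ with $\int_0^1 q_n=0$, $\|q_n\|_\infty+[q_n]_\beta\to0$, $n\int q_n^2/f_0\to1$ and, for large $n$,
$$\Big(\int_0^{x_n}q_n\Big)^2\ge(1-\varepsilon)\,\frac{F_0(x_n)(1-F_0(x_n))}n.$$
Indeed, if $x_\infty=0$, take
$$q_n(t)=\{f_0(0)/(nx_n)\}^{1/2}\Big\{\psi(t/x_n)-x_n\int\psi\Big\},$$
where $\psi$ is smooth and compactly supported, $\|\psi\|=1$ and $(\int_0^1\psi)^2>1-\varepsilon$. Here $[q_n]_\beta=O((h/x_n)^{\beta+1/2})$. If $x_\infty>0$, take $q_n=n^{-1/2}\psi$, where $\psi$ is smooth on $[0,1]$, $\int\psi=0$, $\int\psi^2/f_0=1$, and $\psi$ is close in $L^2$ to a multiple of $f_0\{I_{[0,x_\infty]}-F_0(x_\infty)\}$.

For fixed $\tau$ and large $n$, the densities $f_0+uq_n$, $|u|\le\tau$, belong to $\mathcal F_\delta(f_0)$. Apply the likelihood argument of the first case, with the least favourable prior on $[-\tau,\tau]$. Since $\rho\le1$, it gives the lower bound $(1-\varepsilon)\rho_N(\tau)$. Let $\tau\to\infty$ and $\varepsilon\to0$. ∎

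**Lemma 4.** *Given $A,B,\varepsilon>0$, there are a vector $\varphi=(\varphi_1,\dots,\varphi_J)^\top$ of bounded orthonormal functions and a bounded Lipschitz function $\Psi:[0,B]\times\mathbb R^J\to\mathbb R$ such that, with $\xi\sim N(0,I_J)$,*
$$\mathrm E\{\Psi(\alpha,\langle\varphi,g\rangle+\xi)-\theta_\alpha(g)\}^2\le(1+\varepsilon)r(\alpha)\qquad\text{for all }\alpha\in[0,B],\ g\in\Lambda_A.$$

**Proof:** Let $S\subset\Lambda_A$ be a finite $\eta$-net for the supremum norm, and let $\varphi$ be an orthonormal basis of its span. The statistic $\int\varphi\,dY$ is sufficient for $g\in S$. By the minimax theorem for finite parameter sets, the posterior mean $\Psi_\alpha$ of $\theta_\alpha(g)$ under a least favourable prior on $S$ has risk at most $r(\alpha)$ throughout $S$. It is bounded by $\sup_{\Lambda_A}\|g\|_\infty$. It is also Lipschitz, because its gradient is the posterior covariance of $\theta_\alpha(g)$ and $\langle\varphi,g\rangle$.

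Replacing $g\in\Lambda_A$ by a nearest point of $S$ changes $\theta_\alpha(g)$ by at most $\eta$, and changes the law of $Y$ by at most $\eta\sqrt A$ in total variation. So $\Psi_\alpha$ has risk at most $r(\alpha)+C\eta$ on $\Lambda_A$, with $C$ independent of $\eta$ and $\alpha$.

Take $\eta$ small, and define $\Psi$ by interpolating the $\Psi_\alpha$ linearly between the points of a fine grid of $[0,B]$. The claim follows from convexity of the loss, equicontinuity of the maps $\alpha\mapsto\theta_\alpha(g)$, and continuity and positivity of $r$. ∎

**Proof of Theorem 4.b):** Fix $0<\varepsilon<1/2$. Until the last paragraph, all $o$ and $O$ terms are for fixed $\varepsilon$, and are uniform in $f\in\mathcal F$ and in $x$. Put $b_n=n^{-1/(2\beta+1)}$ and $\bar p=\sup_{\mathcal F}\|f\|_\infty$. By Lemma 3 we can choose $a_n$, a constant multiple of $b_n$, such that $\rho(x/h_j)\ge1-\varepsilon$ for all $x\ge a_n$, $f\in\mathcal F$ and $j=0,1$.

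*Step 1: a pilot polynomial.* Let $m=\lfloor\varepsilon n\rfloor$ and
$$\hat P(t)=\sum_{j=0}^kL_j(t/b_n)\,\frac1{mb_n}\sum_{i\le m}L_j(X_i/b_n)I(X_i\le b_n).$$
Let $\hat p$ be the point of $[p,\bar p]$ nearest to $\hat P(0)$, and set
$$\hat h=\Big(\frac{\hat p}{nM^2}\Big)^{1/(2\beta+1)},\qquad g(s)=\frac{(f-\hat P)(\hat hs)}{M\hat h^\beta},\quad0\le s\le1/\hat h.$$
Then $[g]_\beta\le1$, and $\hat h/b_n$ lies between two positive constants.

Consider the coefficients of $\hat P$ in the basis $L_j(\cdot/b_n)$. By (10), their means differ by $O(b_n^\beta)$ from the coefficients of the Taylor polynomial of $f$. Since $mb_n\sim\varepsilon b_n^{-2\beta}$, Rosenthal's inequality shows that their fluctuations are $O(b_n^\beta)$ in every $L^q$. Consequently

$$\mathrm E|g|_0^q=O(1)\ \text{ for every }q\ge1,\qquad|\hat p-f(0)|\le Cb_n^\beta|g|_0.\tag{14}$$

Choose $B$ such that $2a_n/\hat h\le B$ for every value of $\hat p$ in $[p,\bar p]$. By (10), $\sup_{[0,B]}|g|\le C_1(1+|g|_0)$ for a constant $C_1$. By (14) we can choose $D$ such that, for large $n$,

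$$4C_1^2\,(\bar p/p)\,\mathrm E\big[(1+|g|_0)^2I(|g|_0>D)\big]\le\varepsilon\min_{[0,B]}r.\tag{15}$$

*Step 2: the boundary estimator.* Take $\chi$ and $A$ from Lemma 1, and then $\varphi$ and $\Psi$ from Lemma 4. For $n$ so large that $A\hat h<1$ always holds, put
$$V=\frac1{(1+\varepsilon)M\hat h^{\beta+1}}\Big\{\frac1{n-m}\sum_{i>m}(\chi\varphi)(X_i/\hat h)-\int_0^1(\chi\varphi)(t/\hat h)\hat P(t)\,dt\Big\},$$
$$\Gamma=\frac1{(1+\varepsilon)^2(1-\varepsilon)}\int\chi^2\varphi\varphi^\top.$$
Since $0\le\chi\le1$ and $(1+\varepsilon)^2(1-\varepsilon)\ge1$, the matrix $I_J-\Gamma$ is positive semidefinite. Let $\bar\Psi(\alpha,z)=\mathrm E\Psi(\alpha,z+\xi')$, where $\xi'\sim N(0,I_J-\Gamma)$. Let $U$ be $(1+\varepsilon)\bar\Psi$ truncated at $\pm C_1(1+D)$. It is bounded and Lipschitz. Define
$$T^L(x)=\int_0^x\hat P+xM\hat h^\beta\,U(x/\hat h,V),\qquad0\le x\le2a_n.$$
With $\alpha=x/\hat h$, the error of this estimator is

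$$T^L(x)-F(x)=xM\hat h^\beta\{U(\alpha,V)-\theta_\alpha(g)\}.\tag{16}$$

Condition on $X_1,\dots,X_m$, and suppose that $|g|_0\le D$. By Lemma 1 with $g_2=0$, the function $\tilde g=\chi g/(1+\varepsilon)$, extended by zero, belongs to $\Lambda_A$. Also, $\theta_\alpha(g)=(1+\varepsilon)\theta_\alpha(\tilde g)$ for $\alpha\le B$. The conditional mean of $V$ is exactly $\langle\varphi,\tilde g\rangle$. By (14), its conditional covariance is
$$\frac{nf(0)}{(1+\varepsilon)^2(n-m)\hat p}\Big\{\int\chi^2\varphi\varphi^\top+o(1)\Big\}=\Gamma+o(1).$$
The independent summands of $V$ are $O(b_n^\beta)$. Lindeberg's theorem applies along any sequence of densities and of pilot samples with $|g|_0\le D$. Hence the conditional law of $V-\langle\varphi,\tilde g\rangle$ converges to $N(0,\Gamma)$ in the bounded Lipschitz metric, uniformly over these densities and pilot samples.

The functions $z\mapsto\{\bar\Psi(\alpha,\langle\varphi,\tilde g\rangle+z)-\theta_\alpha(\tilde g)\}^2$ are uniformly bounded and uniformly Lipschitz. By Jensen's inequality and Lemma 4, their $N(0,\Gamma)$ expectations are at most $(1+\varepsilon)r(\alpha)$. Truncation does not increase the error, because $|\theta_\alpha(g)|\le C_1(1+D)$. Thus, on $\{|g|_0\le D\}$,
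$$\mathrm E\big[\{U(\alpha,V)-\theta_\alpha(g)\}^2\mid X_1,\dots,X_m\big]\le(1+\varepsilon)^3r(\alpha)+o(1).$$
On the same event, $\hat h/h_0=1+o(1)$ by (14).

On the complementary event, $|U-\theta_\alpha(g)|\le2C_1(1+|g|_0)$ and $(\hat h/h_0)^{2\beta}\le\bar p/p$. Combining (13), (15), (16) and Lemma 3, we get

$$\mathrm E\{T^L(x)-F(x)\}^2\le\{(1+\varepsilon)^3+\varepsilon+o(1)\}R_n(x;f),\qquad0<x\le2a_n.\tag{17}$$

Reflection gives an estimator $T^R$ on $[1-2a_n,1]$ with $T^R(1)=1$ and the same risk bound.

*Step 3: the interior.* Let $N=\lceil(n/b_n)^{1/2}\rceil=\lceil b_n^{-\beta-1}\rceil$. Let $T^C$ interpolate the empirical distribution function $F_n$ linearly between the points $j/N$. The difference $T^C(x)-F_n(x)$ is an average of independent variables, each bounded by $1$ and zero unless the observation lies in the cell of $x$. Its variance is $O(1/(nN))$ and its mean is $O(N^{-1-\min(\beta,1)})$, so its second moment is $o(b_n/n)$. Therefore, for $a_n\le x\le1-a_n$,

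$$\mathrm E\{T^C(x)-F(x)\}^2=(1+o(1))\frac{F(x)(1-F(x))}n\le\{(1-\varepsilon)^{-2}+o(1)\}R_n(x;f).\tag{18}$$

*Step 4: a proper distribution function.* Put $\omega(x)=\min\{1,(2-x/a_n)_+\}$ and
$$H(x)=\omega(x)T^L(x)+\omega(1-x)T^R(x)+\{1-\omega(x)-\omega(1-x)\}T^C(x).$$
This function is Lipschitz, with $H(0)=0$ and $H(1)=1$. By (17), (18) and convexity, its risk is at most $\{1+6\varepsilon+o(1)\}R_n(x;f)$ on $]0,1[$.

Let $\Omega_n$ be the event on which $|g|_0\le b_n^{-\beta/2}$, the corresponding bound holds at the right endpoint, and each of the $N$ cell counts lies within a factor $1\pm1/\log n$ of its mean. These means are at least $pn/N$, which grows as a power of $n$. So (14) and Chernoff's bound give $\mathrm P(\Omega_n^c)=o(1/n)$.

On $\Omega_n$ we have, almost everywhere,
$$(T^L)'=\hat P+O(b_n^\beta)=f+O(b_n^{\beta/2})\ \text{ on }[0,2a_n],\qquad(T^C)'=f+o(1)\ \text{ on }[0,1].$$
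Both estimators vanish at $0$, so $T^L-T^C=o(a_n)$ on $[0,2a_n]$. The same argument applies at the right endpoint. Since $|\omega'|\le1/a_n$, we conclude that $H'=f+o(1)$. As $f\ge p$, the function $H$ is increasing on $\Omega_n$ for large $n$.

Define $\hat F_n=H$ if $H$ is nondecreasing, and $\hat F_n(x)=x$ otherwise. We also use the latter choice for the finitely many $n$ at which the construction is not defined. We have $|x-F(x)|\le Cx(1-x)$. Lemma 3 gives $\rho(\alpha)\ge\min(\alpha,1)/C$, and hence $R_n(x;f)\ge x^2(1-x)^2/(Cn)$. The replacement therefore adds only $o(R_n(x;f))$ to the risk.

For each $\varepsilon$ we have obtained estimators whose maximal risk ratio is at most $1+7\varepsilon$ for all $n\ge n(\varepsilon,\beta,M,p)$. Letting $\varepsilon=\varepsilon_n$ tend to zero slowly enough completes the proof. ∎

**Proof of Theorem 5.a):** The first inequality follows from (11) and (12). Put $\iota=\alpha^{-1/2}I_{[0,\alpha]}$. Then $\rho(\alpha)$ is the supremum of the Bayes risks for $\langle\iota,g\rangle$, and
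$$\rho_{\rm lin}(\alpha)=\sup_{g\in\Lambda}\frac{\langle\iota,g\rangle^2}{1+\|g\|^2}\le1.$$
If this supremum were $1$, there would be $g_j\in\Lambda$ with $\|g_j\|\to\infty$ and $g_j/\|g_j\|\to\iota$ in $L^2$. By (10), $\iota$ would then coincide almost everywhere with a polynomial on $[0,2\alpha]$, which is false. So $\eta:=\{1-\rho_{\rm lin}(\alpha)\}^{1/2}>0$.

It remains to prove the middle inequality. Let $g_A$ maximise the above ratio over $\Lambda_A$, with $\langle\iota,g_A\rangle>0$, and let $\rho_A\le\rho_{\rm lin}(\alpha)$ be the maximum. Put
$$b=\frac{\langle\iota,g_A\rangle}{1+\|g_A\|^2},\qquad w=b\,g_A.$$
The first order condition at $g_A$ is $\langle\iota-w,g-g_A\rangle\le0$ for all $g\in\Lambda_A$. Since $\langle\iota-w,g_A\rangle=b$, symmetry gives $|\langle\iota-w,g\rangle|\le b$ on $\Lambda_A$. We also have $\langle\iota,w\rangle=\|w\|^2+b^2=\rho_A$. Set
$$\sigma=\|\iota-w\|,\qquad\tau=b/\sigma,\qquad\kappa=\langle\iota,\iota-w\rangle/\sigma.$$
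Then $\sigma^2=1-\rho_A-b^2$ and $\kappa^2=(1-\rho_A)(1+\tau^2)$, with $\eta\le\kappa\le1$.

The statistic $Z=\sigma^{-1}\int(\iota-w)\,dY$ is $N(\zeta,1)$ with $|\zeta|\le\tau$. It is independent of $\int\iota\,dY-\kappa Z$, which has variance $1-\kappa^2$. Let $\hat\zeta(Z)$ be the minimax estimator of $\zeta$. On $\Lambda_A$, the estimator $\int\iota\,dY-\kappa Z+\kappa\hat\zeta(Z)$ of $\langle\iota,g\rangle$ has risk at most

$$1-\kappa^2+\kappa^2\rho_N(\tau)=\rho_A-\kappa^2\Big\{\frac{\tau^2}{1+\tau^2}-\rho_N(\tau)\Big\}.\tag{19}$$

We check that $\tau$ stays in a compact subset of $]0,\infty[$ as $A\to\infty$. The bound $\kappa\le1$ gives $\tau\le1/\eta$. Next fix a smooth compactly supported $\psi$ with $\|\psi-\iota\|\le\eta/2$, so that $\langle\iota-w,\psi\rangle/\sigma\ge\eta/2$. For large $A$ we have $\psi/[\psi]_\beta\in\Lambda_A$, and hence $\tau\ge\eta/(2[\psi]_\beta)$.

By (11) and continuity, (19) is therefore smaller than $\rho_{\rm lin}(\alpha)$ by at least a fixed positive amount for all large $A$. Every finitely supported prior on $\Lambda$ is carried by such a $\Lambda_A$, so $\rho(\alpha)<\rho_{\rm lin}(\alpha)$. ∎

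**Proof of Theorem 5.b):** Fix $g\in\Lambda$, and use the densities $f_{n,\pm g}$ of Lemma 2 with $h=h_0(f_0)$. We may assume that $W_n$ is square integrable, since otherwise the risk is infinite. Put
$$s_n^2=\mathrm{Var}_{f_{n,0}}T_n,\qquad\Delta_n=\int W_nq_{n,g},\qquad Q_n=\int_0^{x_n}q_{n,g}.$$
Since $\int q_{n,g}=0$, the Cauchy–Schwarz inequality gives $|\Delta_n|\le s_n(\lambda\|g\|+o(1))$. Since $f_{n,\pm g}\ge(1-o(1))f_{n,0}$, the variances under both densities are at least $(1-o(1))s_n^2$. The two biases differ by $2(\Delta_n-Q_n)$. So the larger of the two risks is at least
$$(1-o(1))\{s_n^2+(\Delta_n-Q_n)^2\}\ge(1-o(1))\,\frac{Q_n^2}{1+\lambda^2\|g\|^2},$$
again by the Cauchy–Schwarz inequality. Here $Q_n=\lambda x_nMh^\beta(\theta_\alpha(g)+o(1))$. Use (13), let $\lambda\to1$, and take the supremum over $g$. ∎

**Proof of Theorem 5.c):** For $\beta=1$, the map $g\mapsto3^{1/3}g(\cdot/3^{1/3})$ is a bijection of $\Lambda$. It gives
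$$\alpha\,\rho_{\rm lin}(3^{1/3}\alpha)=\sup_{g\in\Lambda}\frac{(\int_0^\alpha g)^2}{\|g\|^2+1/3}.$$
Let $\mu$ be the minimiser in (9). By (7) with $w=w_{\alpha,\mu}$ and the Cauchy–Schwarz inequality, the ratio is at most $v(\alpha,\mu)+3\mu^2/4=\alpha e(\alpha)$. Both inequalities are equalities for $g=g_{\alpha,\mu}$, because $\|w_{\alpha,\mu}\|/\|g_{\alpha,\mu}\|=a=3\mu/2$. ∎

## References

Casella, G., Strawderman, W.E. (1981). Estimating a bounded normal mean. *Ann. Statist.* 9, 870–878.

Cheng, M.-Y., Fan, J., Marron, J.S. (1997). On automatic boundary corrections. *Ann. Statist.* 25, 1691–1708.

Donoho, D.L., Liu, R.C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19, 668–701.

Donoho, D.L., Liu, R.C., MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18, 1416–1437.

Golubev, G.K., Levit, B.Y. (1996). On the second order minimax estimation of distribution functions. *Math. Methods Statist.* 5, 1–31.

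Ibragimov, I.A., Khasminskii, R.Z. (1984). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.* 29, 18–32.

Leblanc, A. (2012). On the boundary properties of Bernstein polynomial estimators of density and distribution functions. *J. Statist. Plann. Inference* 142, 2762–2778.

Low, M.G. (1992). Renormalization and white noise approximation for nonparametric functional estimation problems. *Ann. Statist.* 20, 545–554.

Low, M.G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23, 824–835.

Lyu, G., Ouimet, F., Feng, C. (2026). Asymptotic properties of the multivariate Szász–Mirakyan estimator for cumulative distribution functions on the nonnegative orthant. arXiv:2601.18178.

Mombeni, H.A., Mansouri, B., Akhoond, M.R. (2021). Asymmetric kernels for boundary modification in distribution function estimation. *REVSTAT* 19, 463–484.

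Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24, 2399–2430.

Sacks, J., Strawderman, W.E. (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III*, Vol. 2, 287–304. Academic Press.

Sacks, J., Ylvisaker, D. (1981). Asymptotically optimum kernels for density estimation at a point. *Ann. Statist.* 9, 334–346.

Tenreiro, C. (2013). Boundary kernels for distribution function estimation. *REVSTAT* 11, 169–190.

Tenreiro, C. (2015). A note on boundary kernels for distribution function estimation. arXiv:1501.04206.

Tenreiro, C. (2018). A new class of boundary kernels for distribution function estimation. *Comm. Statist. Theory Methods* 47, 5319–5332.

Zhang, S., Li, Z., Zhang, Z. (2020). Estimating a distribution function at the boundary. *Austrian J. Statist.* 49, 1–23.
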